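\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,cite,fullpage}
\allowdisplaybreaks
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\f}[1]{\mathsf{#1}}
\newcommand{\uF}{\underline{F}}
\newcommand{\uG}{\underline{G}}
\newcommand{\uU}{\underline{U}}
\DeclareMathOperator{\lo}{lo}
\DeclareMathOperator{\hi}{hi}
\DeclareMathOperator{\Lo}{Lo}
\DeclareMathOperator{\Hi}{Hi}
\DeclareMathOperator{\num}{num}
\DeclareMathOperator{\er}{er}

\title{One Exponential per Event: Tight Bounds for\\ Bounded-Horizon Reactive Signal Temporal Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reactive risk signal interval temporal logic (ReRiSITL) describes tasks that depend on uncontrollable events. Lindemann, Pappas, and Dimarogonas proposed a satisfiability test that assumes instantaneous events at least $\zeta$ apart and excludes Zeno behavior by a small dwell time $\epsilon$. We determine how small a dwell time must be, and what an exact test must cost, on a bounded horizon $[0,T)$. Let $k=\lceil T/\zeta\rceil$, and let $N$ be the size of the specification, with integer time constants counted in unary. Signals are finitely variable and not constrained by dynamics. First, we show that a controller may need a number of switches, and an inverse dwell time, given by a tower of $k+1$ exponentials with $N^{\Omega(1)}$ on top. One fixed specification, facing at most four events, can be satisfied with a positive dwell time but only with one below $2^{-65536}$. Second, we show that a tower of the same height with $N^{O(1)}$ on top always suffices, for the dwell time whenever a positive one is achievable. Third, when jointly satisfiable predicate values can be listed in exponential time, satisfiability and the existence of a positive dwell time are both $k$-EXPSPACE-complete for every fixed $k\ge1$. The examples use one uncontrollable proposition and half-space predicates, and can be executed by an integrator with bounded inputs.
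\end{abstract}

\section{Introduction}

\emph{Signal temporal logic} (STL) expresses timed requirements on the trajectories of a dynamical system \cite{MN}. A system that shares its workspace with people, or whose sensors may fail, must also respond to events it does not control. Lindemann, Pappas, and Dimarogonas \cite{LPD} introduced \emph{reactive risk signal interval temporal logic} (ReRiSITL) for such tasks and proposed a game-based satisfiability test.

Their approach limits the speed of both players. Uncontrollable events are instantaneous and at least $\zeta$ time units apart, and transitions of the game are separated by a small constant $\epsilon$. They observe that the second restriction costs completeness and suggest that the loss can be reduced. It is natural to hope that a slow environment and a short mission call for a moderate $\epsilon$, and permit an exact test of moderate cost. We show that every event that fits into the mission costs exactly one exponential in both respects.

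\subsection{Related Work}

Without punctual intervals, satisfiability of metric interval temporal logic (MITL) is decidable \cite{AFH}. Reactive synthesis over unbounded time is undecidable for timed words \cite{DGRR,BEG}. The proof in \cite{BEG} lets the environment point at an encoding error, and measures an exact distance to this single event with non-punctual operators. We use that idea. Synthesis becomes possible for bounded-response properties when the variability of all signals is bounded in advance \cite{MNP}. Reactive control methods for STL appear in \cite{Raman,GK,HK}.

Over bounded time, many undecidable verification problems become decidable \cite{ORW}. We borrow from that work the stacking of unit intervals into one word. The closest results are by Jenkins, Ouaknine, Rabinovich, and Worrell. They show that time-bounded emptiness of alternating timed automata is decidable and nonelementary \cite{JORW10}, and that time-bounded synthesis of definable controllers is decidable for monadic second-order logic with a metric \cite{JORW11}. Nonelementary behavior over bounded time is therefore a known phenomenon. Our subject is its exact level for a non-punctual logic against well-separated events.

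Control with an unknown sampling rate is undecidable for timed automata over unbounded time \cite{CHR}. It is decidable whether some sampling rate preserves the untimed language of a timed automaton \cite{AKY}. Games in which one player announces a plan and the other interrupts it are used in \cite{RF}, and the same pattern underlies replanning in \cite{LPD}. Our nested counters go back to Stockmeyer \cite{Sto}. Sistla, Vardi, and Wolper \cite{SVW} used such counters to obtain an exponential-space hierarchy for explicit quantifier alternation in temporal logic.

\subsection{Contributions}

We consider finitely variable signals on $[0,T)$, so that at most $k=\lceil T/\zeta\rceil$ events occur. The size $N$ counts the formula, its integer time constants, and $\zeta$ in unary. It does not count $T$. We write $\exp_j$ for the $j$-fold iterate of $x\mapsto2^x$.

The \emph{first contribution} is a family of specifications $\phi_n$, of size polynomial in $n$ and independent of $k$. For $\zeta=2$ and $T=2k$, an integrator can satisfy $\phi_n$ with a positive dwell time. However, every winning strategy switches more than $\exp_{k+1}(n)$ times in the first time unit, even if no event occurs (Theorem~\ref{thm:lower}).

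The \emph{second contribution} is a matching upper bound in the absence of dynamics. A satisfiable specification needs at most $\exp_{k+1}(N^{O(1)})$ switches. If any positive dwell time is achievable, then $1/\exp_{k+1}(N^{O(1)})$ is achievable (Theorem~\ref{thm:upper}). The latter needs its own argument, since an event can occur arbitrarily close to a deadline.

The \emph{third contribution} is the exact complexity. If the attainable predicate values can be listed in exponential time, both satisfiability and the existence of a positive dwell time are $k$-EXPSPACE-complete for fixed $k$, and TOWER-complete in general (Theorem~\ref{thm:complexity}). We also characterize the sets of mission lengths, in multiples of $\zeta$, for which a fixed specification can be satisfiable (Corollary~\ref{cor:horizons}). To our knowledge, these bounds are new.

\textbf{Structure.} Section~\ref{sec:prelim} states the problems. Sections~\ref{sec:lower} and~\ref{sec:upper} prove the lower and upper bounds. Section~\ref{sec:complexity} derives the complexity results, and Section~\ref{sec:conclusion} concludes.

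\section{Preliminaries and Problem Formulation}\label{sec:prelim}

Let $\exp_0(x):=x$ and $\exp_{j+1}(x):=2^{\exp_j(x)}$. The class $k$-EXPSPACE consists of the languages decidable in space $\exp_k(q(|z|))$ on input $z$, for a polynomial $q$. The class TOWER consists of those decidable in time $\exp_{q(|z|)}(1)$ for an elementary function $q$. Completeness for TOWER refers to elementary reductions \cite{Sch}.

\subsection{ReRiSITL over a Bounded Horizon}

A \emph{risk predicate} holds at a state $x$ if $R(-h(x,X))\le\gamma$, where $X$ is a given random vector and $R$ is a risk measure \cite{LPD}. Formulas are built from risk predicates and \emph{uncontrollable propositions}, both denoted $\mu$, by
\[
\phi::=\top\mid\mu\mid\neg\phi\mid\phi'\wedge\phi''\mid\phi'U_I\phi''\mid\phi'\uU_I\phi'',
\]
where $I\subseteq[0,\infty)$ is an interval that is not a singleton. Let $V$ be the set of Boolean valuations of the risk predicates that are attained at some state $x$. Satisfiability depends on the predicates only through $V$.

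\begin{example}\label{ex:half}
Let $X$ be standard normal, $h(x,X):=x_p-X$, and $\gamma:=R(X)$, where $R$ is the expected value, the value-at-risk, or the conditional value-at-risk. Since $R(X-x_p)=R(X)-x_p$, the resulting predicate $\mu_p$ holds exactly when $x_p\ge0$. Our lower bounds use only these predicates.
\end{example}

The controller produces a signal $y:[0,T)\to V$. A \emph{switching time} of $y$ is a time in $(0,T)$ with no neighborhood on which $y$ is constant. We require $y$ to be \emph{finitely variable}, that is, to have finitely many switching times.

The environment produces a signal $s$ of truth values for the uncontrollable propositions. An \emph{event} is a time at which at least one of them holds. Following \cite[Assumption~2]{LPD}, we call $s$ \emph{admissible} if distinct events are at least $\zeta$ apart.

The formula $\alpha U_I\beta$ holds at $t$ if there is $t'\in[0,T)$ with $t'-t\in I$ such that $\beta$ holds at $t'$ and $\alpha$ holds on $(t,t')$. The past operator $\uU_I$ is its mirror image. We set $F_I\alpha:=\top U_I\alpha$ and $G_I\alpha:=\neg F_I\neg\alpha$, and define $\uF_I$ and $\uG_I$ likewise. An omitted interval is $(0,\infty)$, and $\Box:=G_{[0,\infty)}$.

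This is a special case of the semantics on $[0,\infty)$ in \cite{LPD}: conjoin $\neg\uF_{[T,\infty)}\top$ to the right argument of every future until. Our lower bounds therefore apply to that semantics as well.

\begin{definition}[Strategies]
A \emph{strategy} $\sigma$ maps admissible signals $s$ to finitely variable signals $y$. It must be nonanticipative: if $s$ and $s'$ agree on $[0,t]$, so do $\sigma(s)$ and $\sigma(s')$. It is \emph{winning} if $(\sigma(s),s)$ satisfies $\phi$ at time $0$ for all admissible $s$. If a winning strategy exists, $\phi$ is \emph{satisfiable}.\footnote{Definition~2 of \cite{LPD} writes the quantifier over $s$ before the quantifier over strategies, which would make nonanticipativity vacuous. We use the order required by the game and the control problem in that paper.} A strategy has \emph{dwell time} $\epsilon$ if, for all admissible $s$, distinct switching times of $\sigma(s)$ are at least $\epsilon$ apart.
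\end{definition}

\subsection{From First-Order Logic to Temporal Logic and Automata}

We use two classical translations.

\begin{fact}[Kamp \cite{Kamp}]\label{fact:kamp}
Every first-order formula with one free variable, over an order $<$ and unary predicates, is equivalent over all Dedekind-complete linear orders to a formula built from Boolean connectives and the strict untimed operators $U$ and $\uU$.
\end{fact}

We apply Fact~\ref{fact:kamp} only to finitely many fixed formulas, so the cost of the translation is a constant.

\begin{fact}[Tableau construction, see \cite{LPZ}]\label{fact:ltl}
A formula of linear temporal logic with past (LTL) over finite words that has $m$ distinct subformulas has an equivalent nondeterministic finite automaton (NFA) with $2^{O(m)}$ states. The NFA can be constructed in time polynomial in $2^m$ and the alphabet size.
\end{fact}

\subsection{Problem Definition}

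An \emph{instance} is a triple $(\phi,\zeta,T)$. After rescaling time, $\zeta$ and $T$ are positive integers and all finite interval endpoints are integers. Let $M$ be the largest such endpoint, and put
\[
N:=|\phi|+M+\zeta,\qquad k:=\lceil T/\zeta\rceil .
\]
Here $|\phi|$ includes the description of the predicates. All time constants are given in unary.

\begin{problem}\label{prob:sat}
Given an instance, decide whether there is a winning strategy.
\end{problem}

\begin{problem}\label{prob:dwell}
Given an instance, decide whether there is a winning strategy with some dwell time $\epsilon>0$.
\end{problem}

Problem~\ref{prob:sat} is the bounded-horizon case of \cite[Problem~1]{LPD}. The two problems differ.

\begin{example}
Let $T=\zeta=1$, let $e$ be uncontrollable, and let $\mu$ be as in Example~\ref{ex:half}. The formula
$\Box\big(e\to F(\mu\wedge F(\neg\mu\wedge F(\mu\wedge F\neg\mu)))\big)$
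is satisfiable with a bounded number of switches. An event at time $t$ forces two switches in $(t,1)$, so no positive dwell time is achievable.
\end{example}

The following assumption is needed only for algorithms. It holds, by linear programming, when the predicates are rational half-spaces.

\begin{assumption}\label{ass:V}
The set $V$ can be computed in time $2^{|\phi|^{O(1)}}$.
\end{assumption}

\section{Specifications That Force Fast Switching}\label{sec:lower}

In this section $\zeta=2$, $T=2k$, and $e$ is the only uncontrollable proposition. The controller will write a forest of nested counters during $(0,1)$ and repeat it every two time units. Each event lets the environment descend one level into the forest and challenge it there.

\subsection{Events as Pointers}

For a predicate $\mu_p$ from Example~\ref{ex:half}, define the \emph{pulse} $\pi_p:=\mu_p\wedge((\neg\mu_p)U\top)$. A pulse can hold only at $0$ or at a switching time. Let $\f{tick}$, $\f{reply}$, and $\f{head}$ be the pulses of three coordinates. Let $\f{mark}$ be the pulse of a fourth, conjoined with $\neg\f{head}$. Define
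\begin{align*}
\f{Frame}:={}&\f{tick}\wedge\Box\Big(\f{tick}\to\neg F_{(0,2)}\f{tick}\wedge\big(F_{[2,\infty)}\top\to F_{(0,2]}\f{tick}\big)\Big)\\
&\wedge\Box\big(\f{reply}\to\neg F_{(0,1)}\f{reply}\big).
\end{align*}
We describe all other formulas assuming that $\f{Frame}$ holds at time $0$. Then $\f{tick}$ holds exactly at the times $2i-2$ for $1\le i\le k$. We call $[2i-2,2i)$ \emph{round} $i$. The formula $\f{data}:=\uF_{(0,1)}\f{tick}$ holds exactly on the \emph{data slots} $(2i-2,2i-1)$.

If $e$ holds at $2i-1+f$ for an \emph{offset} $f\in(0,1)$, set $a_i:=f$. If $\f{reply}$ holds there, set $b_i:=f$. Each of these \emph{pointers} is unique or absent, and $a_0,b_0$ are absent. For $\alpha\in\{e,\f{reply}\}$ and an integer $d\ge1$, let
\[
\alpha^{+d}:=F_{(d-1,d]}\alpha\wedge\neg F_{(d-1,d)}\alpha,\qquad
\alpha^{-d}:=\uF_{(d-1,d]}\alpha\wedge\neg\uF_{(d-1,d)}\alpha .
\]
Occurrences of $\alpha$ are at least one time unit apart, so $\alpha^{\pm d}$ holds at $t$ exactly when $\alpha$ holds at $t\pm d$. At time $2i-2+f$, the formulas
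\[
e^{+1},\quad \f{reply}^{+1},\quad e^{-1},\quad \f{reply}^{-1},\quad e^{+3}
\]
thus say that $f$ equals $a_i$, $b_i$, $a_{i-1}$, $b_{i-1}$, and $a_{i+1}$, respectively.

The $i$th data slot contains a finite \emph{word} $w_i$. Its letters sit at the offsets $f\in(0,1)$ for which $\f{head}$ or $\f{mark}$ holds at $2i-2+f$, and are called \emph{headers} and \emph{marks}. Each header $v$ carries two colors $\lo(v),\hi(v)\in\Gamma$ and an $n$-bit number $\num(v)$. Here $\Gamma$ is a fixed set of $2^c$ symbols containing the digits $0$ and $1$. These labels are read from the pulses of $2c+n$ further coordinates. Let $\mathcal L$ consist of $\f{head}$, $\f{mark}$, and the formulas $\f{head}\wedge\pi_p$ for these coordinates $p$.

Let $\er(w)$ be obtained from $w$ by erasing the last mark of every maximal run of marks. All other letters keep their offsets. The content of $\er(w)$ at $f$ depends only on the letters of $w$ in $[f,1)$. Put
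\[
\f{mark}^\dagger:=\f{mark}\wedge\big((\f{data}\wedge\neg\f{head})\,U\,(\f{data}\wedge\f{mark})\big)
\]
and $\lambda^\dagger:=\lambda$ for the other $\lambda\in\mathcal L$. At the start of round $i\ge2$, the formula
\[
\f{Copy}:=\bigwedge_{\lambda\in\mathcal L}\Big(F_{(0,1)}(\lambda\wedge e^{+1})\leftrightarrow\uF_{(1,2)}(\lambda^\dagger\wedge e^{+3})\Big)
\]
says that $w_i$ and $\er(w_{i-1})$ agree at offset $a_i$, if $a_i$ is present.

Every first-order sentence about $w_i,a_i,b_i,a_{i-1},b_{i-1}$ can also be expressed at the start of round $i$, by a formula independent of $i$ and $k$. To see this, apply Fact~\ref{fact:kamp} to the order $(0,1)$. Conjoin $\f{data}$ to both arguments of every resulting $U$ and $\uU$, substitute the formulas above for the predicates, and prefix $F_{(0,1)}$.

\subsection{From Words to Forests}

The \emph{rank} of a header is the number of marks between it and the next header, or the end of the word. Let $u$ be a header of rank $r$.
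\begin{itemize}
\item A \emph{child} of $u$ is a later header of rank $r+1$ with no header of rank at most $r$ in between. Its \emph{index} is its place among the children of $u$, counted from $0$.
\item The \emph{next sibling} of $u$ is the first later header of rank at most $r$, provided it exists and has rank $r$. A header is \emph{eldest} if it is not a next sibling.
\item $\Lo(u)$ and $\Hi(u)$ are the strings of the colors $\lo$ and $\hi$ of the children of $u$.
\end{itemize}
We say that $u$ \emph{counts} if it has $\ell\ge1$ children, the strings $\Lo(u)$ and $\Hi(u)$ are binary, and, as numbers,
\[
\Hi(u)=\Lo(u)+1\bmod2^\ell,\qquad u\text{ is eldest}\Rightarrow\Lo(u)=0,\qquad
\Hi(u)=0\Leftrightarrow u\text{ has no next sibling}.
\]
For headers of a fixed rank, these are first-order conditions.

In round $i$, a letter of $w_i$ is \emph{visible} if $a_{i-1}$ is absent or the letter lies strictly after $a_{i-1}$. The next two sentences are evaluated on the visible letters only.

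The sentence $\f{Valid}$ says that $a_i$ points to a header $v$ of rank $2$ or to the first mark after $v$. If $a_{i-1}$ is present, it also says that no header of rank at most $1$ precedes $v$. We call $v$ the \emph{selected} header. The sentence $\f{Round}$ requires the following of $v$.
\begin{enumerate}
\item[{[R1]}] Suppose that $a_i$ points to $v$, and that the first header $u'$ of rank at most $1$ after $v$ exists and has rank $1$. Then $b_i$ points to a child $v'$ of $u'$ with $\lo(v')=\hi(v)$.
\item[{[R2]}] Suppose that $a_i$ points to the first mark after $v$, and that $b_{i-1}$ points to a header $u'$ of rank $1$. Then $b_i$ points to a child $v'$ of $u'$ with $\lo(v')=\lo(v)$.
\item[{[R3]}] If $i<k$, then $v$ counts.
\item[{[R4]}] If $i=k$, the following hold. If $v$ is eldest, then $\num(v)=0$. It has no next sibling exactly when $\num(v)=2^n-1$, and otherwise its next sibling has number $\num(v)+1$. If $b_i$ points to a header, that header has number $\num(v)$.
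\end{enumerate}
At the start of round $i$, the condition $i<k$ is expressed by $F_{[2,\infty)}\top$. Each bit of each number in [R4] is read by a fixed first-order sentence with one predicate substituted. Hence [R4] is a Boolean combination of $O(n^2)$ instances of fixed sentences.

A word is a \emph{forest} if it has a first header, this header has rank $1$, no header has rank $0$, and every header of rank $1$ has a child. Let $\f{Top}$ be any formula whose truth at time $0$ depends only on $w_1$ and implies that $w_1$ is a forest. Define
\begin{align*}
\phi[n,\f{Top}]:={}&\f{Frame}\wedge\f{Top}\wedge\Box\big(\f{tick}\wedge\uF\top\to\f{Copy}\big)\\
&\wedge\Box\big(\f{tick}\wedge\uG_{[0,\infty)}(\f{tick}\to\f{Valid})\to\f{Round}\big).
\end{align*}
This formula does not depend on $k$, and its size is polynomial in $n$ and $|\f{Top}|$.

In a forest, the headers of rank $1$ are the \emph{rows}, or \emph{nodes of depth $1$}. For $d\le k$, the children of nodes of depth $d$ are the \emph{nodes of depth $d+1$}. The depth of a node is thus its rank. The \emph{address} of a node $u$ is $\Lo(u)$ if its depth lies in $\{2,\dots,k\}$, and the $n$-bit string $\num(u)$ if its depth is $k+1$. Put $\ell_d:=\exp_{k+1-d}(n)$.

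\begin{definition}[Perfect forest]
A forest is \emph{perfect} if all nodes of depths $2,\dots,k$ count and the following hold for $1\le d\le k$.
\begin{enumerate}
\item[$(A_d)$] The addresses of the children of any node of depth $d$ are the $\ell_d$ binary strings of length $\ell_{d+1}$, in increasing order.
\item[$(B_d)$] If $u'$ is the next sibling of a node $u$ of depth $d$, then $\Hi(u)=\Lo(u')$.
\end{enumerate}
\end{definition}

The rows of a perfect forest can carry any nonempty sequence of pairs $(\Lo,\Hi)$ of strings in $\Gamma^{\ell_1}$ that respects $(B_1)$. Indeed, give every node of depth $d\le k$ exactly $\ell_d$ children. For a node of index $j$ and depth $2\le d\le k$, color its children with the digits of $j$ and of $j+1\bmod2^{\ell_d}$. Number the nodes of depth $k+1$ by their indices. Finally, list the nodes in preorder, following each node of depth $d$ by $d$ marks.

\subsection{Winning Strategies and Perfect Forests}

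\begin{lemma}\label{lem:force}
Let $\sigma$ be winning for $\phi[n,\f{Top}]$, and let $w$ be its first word when no event occurs. Then $w$ is a perfect forest satisfying $\f{Top}$.
\end{lemma}

\begin{proof}
The word $w$ satisfies $\f{Top}$ and so is a forest. A \emph{query sequence} is a sequence $0<a_1\le\dots\le a_j<1$ with $j\le k$. The events at times $2i-1+a_i$ form an admissible signal. By nonanticipativity, appending a query changes neither $w_1,\dots,w_{j+1}$ nor $b_1,\dots,b_j$. In particular, $w_1=w$ for every query sequence, and we may choose each query after seeing the earlier replies.

\emph{Step 1: visible letters are copied correctly.} We claim that, for $i\ge2$ and any queries $a_1,\dots,a_{i-1}$, the word $w_i$ agrees with $\er^{i-1}(w)$ on $(a_{i-1},1)$. Let $f>a_{i-1}$. The query $a_i=f$ is allowed and changes neither $w_{i-1}$ nor $w_i$. By $\f{Copy}$, the words $w_i$ and $\er(w_{i-1})$ agree at $f$. The latter depends at $f$ only on the letters of $w_{i-1}$ in $[f,1)$. The claim follows by induction on $i$.

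\emph{Step 2: every node of depth at least $2$ can be selected.} In $\er^{i-1}(w)$, a rank $r$ becomes $\max(0,r-i+1)$. The child and sibling relations among headers of original rank at least $i$ are therefore unchanged. Let $u_1,\dots,u_{j+1}$ be nodes, starting with a row, each a child of its predecessor. Let $a_i$ point to $u_{i+1}$ or to its first mark. These offsets increase, so they form a query sequence. By Step~1, each round $i\le j$ is valid and selects $u_{i+1}$, and all children of $u_i$ and all later headers are visible. Hence $\f{Round}$ holds in these rounds.

By [R3], all nodes of depths $2,\dots,k$ count. In particular, every node of depth at most $k$ has a child. By [R4], $(A_k)$ holds.

\emph{Step 3: $(A_d),\dots,(A_k)$ imply $(B_d)$.} Suppose that $\Hi(u)\ne\Lo(u')$, where $u'$ is the next sibling of a node $u$ of depth $d$. Both strings have length $\ell_d$. Let $v$ be the child of $u$ at an index where they differ. Query along the path to $v$, with $a_d$ pointing to $v$ itself. By [R1], the reply is a child $v'$ of $u'$ with $\lo(v')=\hi(v)$. Its index must differ from that of $v$. By $(A_d)$, so does its address.

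Thus the following holds for $j=d$: the node $v$ selected in round $j$ and the reply $v'$ have depth $j+1$ and different addresses, and $v'$ lies after $v$. Suppose this holds for some $j<k$. Then $\Lo(v)$ and $\Lo(v')$ are different strings of length $\ell_{j+1}$. Take the child of $v$ at an index where they differ, and query its first mark. In round $j+1$, the header $v'$ is visible and has rank $1$. By [R2], the reply is a child of $v'$ with the same color $\lo$ as the selected child. Their indices differ, so their addresses differ by $(A_{j+1})$. The statement therefore holds for $j+1$. For $j=k$ it contradicts [R4].

\emph{Step 4: for $d\ge2$, $(A_d)$ and $(B_d)$ imply $(A_{d-1})$.} Consider the children of a node of depth $d-1$. They count, and their addresses have length $\ell_d$. The first address is $0$. By $(B_d)$, each further address is the previous one plus $1$. The last child is the first one at which the increment wraps to $0$. This is $(A_{d-1})$.

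Downward induction on $d$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:honest}
If a perfect forest satisfies $\f{Top}$, then $\phi[n,\f{Top}]$ has a winning strategy with positive dwell time. It is realized by a nonanticipative input to the system
\begin{equation}\label{eq:plant}
\dot x=u,\qquad \|u\|_\infty\le1,\qquad x(0)=0 .
\end{equation}
\end{lemma}

\begin{proof}
Let the forest $w$ have $L$ letters, and put them at offsets $\eta,2\eta,\dots,L\eta$, where $\eta:=1/(L+1)$. This does not affect $\f{Top}$, since formulas with integer endpoints depend only on the order of the offsets. The controller emits the ticks and writes $\er^{i-1}(w)$ in data slot $i$, whatever the events are. Thus $\f{Top}$ and all required instances of $\f{Copy}$ hold.

Suppose that rounds $1,\dots,i$ are valid. The first selected header is a child of a row, and each later one is a child of the previous one. The header $v$ selected in round $i$ is therefore a node of depth $i+1$. Let $u$ be its parent. If the premise of [R1] or [R2] holds, the controller replies with the child of $u'$ that has the same index as $v$. In all other cases, and after an invalid round, it does not reply.

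In case [R1], $u'$ is the next sibling of $u$, and the colors match by $(B_i)$. In case [R2], $u'$ is the previous reply. It has the same depth and index as $u$, so $\Lo(u')=\Lo(u)$ by $(A_{i-1})$, and the colors match again. Condition [R3] holds by perfection, and [R4] follows from $(A_k)$. In both cases $u'$ lies after $u$ and has the same rank, so it lies after $v$ and its marks. The reply is thus due at least $\eta$ after the event that requests it. Replies in different rounds are more than one time unit apart.

For each coordinate $p$, let $S_p$ consist of $0$ and its intended pulse times, and set
\[
x_p(t):=-\min\{\eta/4,\operatorname{dist}(t,S_p)\}.
\]
Then $\mu_p$ and $\pi_p$ hold exactly on $S_p$. The additional pulses at $0$ lie outside the data slots and do not violate $\f{Frame}$. The trajectory is piecewise linear with slopes in $\{-1,0,1\}$. It is nonanticipative because replies are known $\eta$ in advance. All switching times are multiples of $\eta$.
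\end{proof}

Let $\phi_n:=\phi[n,\f{Top}]$, where $\f{Top}$ says that $w_1$ is a forest in which every row counts.

\begin{theorem}\label{thm:lower}
The formula $\phi_n$ has size polynomial in $n$, one uncontrollable proposition, predicates of the form $x_p\ge0$, and interval endpoints in $\{0,1,2,3,\infty\}$. For all $n,k\ge1$, with $\zeta=2$ and $T=2k$:
\begin{enumerate}
\item There is a winning strategy with positive dwell time that is realized by \eqref{eq:plant}.
\item Every winning strategy has more than $\exp_{k+1}(n)$ switching times in $(0,1)$ when no event occurs. Any dwell time of such a strategy is less than $1/\exp_{k+1}(n)$.
\end{enumerate}
\end{theorem}

\begin{proof}
There is a perfect forest whose rows carry the pairs $(j,\,j+1\bmod2^{\ell_1})$ for $0\le j<2^{\ell_1}$. Lemma~\ref{lem:honest} gives the first claim. By Lemma~\ref{lem:force}, a winning strategy writes a perfect forest whose rows count. The argument of Step~4 shows that it has $2^{\ell_1}=\exp_{k+1}(n)$ rows. Each row and its mark give two switching times in $(0,1)$.
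\end{proof}

\begin{example}
Take the fixed formula $\phi_1$ and $T=8$. At most four events occur. A positive dwell time is achievable, but it must be below $1/\exp_5(1)=2^{-65536}$.
\end{example}

\section{Reactive Planning with Bounded Switching}\label{sec:upper}

We now fix an arbitrary instance and show that the height of the tower in Theorem~\ref{thm:lower} is optimal. Throughout, $\mathrm{poly}(N)$ denotes a polynomial that is independent of the instance, and in particular of $T$.

\subsection{A Planning Game on Finite Words}

Call $[j,j+1)$ \emph{layer} $j$ for $0\le j<T$, and $[(i-1)\zeta,i\zeta)\cap[0,T)$ \emph{block} $i$ for $1\le i\le k$. An admissible signal has at most one event per block.

A \emph{grid} is a finite set $K\subseteq[0,1)$ containing $0$. Its \emph{gaps} are the components of $[0,1)\setminus K$, and its \emph{cells} are its points and gaps. Every gap is labeled \emph{long} or \emph{short}. A short gap represents an interval that the environment may have made arbitrarily small.

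A \emph{position} consists of a labeled grid and signals $y,s$ on an initial sequence of blocks. The signals are constant on $j+Z$ for each of their layers $j$ and each cell $Z$. The game starts with $K=\{0\}$, one long gap, and no blocks. Round $i=1,\dots,k$ has three steps.
\begin{enumerate}
\item \emph{Plan.} The controller adds finitely many points to $K$. The parts of a gap inherit its label. It then defines $y$ on block $i$, where $s$ has no event so far.
\item \emph{Event.} The environment passes, or inserts one event, with a value of its choice, at a time $t$ in block $i$. If the fractional part of $t$ lies in a gap, it is added to $K$. Both parts of a short gap are short. For a long gap, the environment labels one part short and the other long.
\item \emph{Replan.} After an event, the controller adds points as in the first step and redefines $y$ in block $i$ from time $t$ on.
\end{enumerate}
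The controller wins the \emph{plain game} if the final $s$ is inadmissible or $(y,s)$ satisfies $\phi$. To win the \emph{strict game}, it must also ensure the following.
\begin{enumerate}
\item[{[D]}] The interval between any two switching times of $y$ contains a set $j+Z$ with $Z$ a long gap.
\end{enumerate}
We consider only positions reachable in the game. These always have a long gap. Hence [D] can fail only for switching times in the same or adjacent layers.

The \emph{word} of a position has one letter per cell. The letter gives the kind of cell (point, long gap, or short gap) and the values of $y$ and $s$ on it in all layers. Two positions with the same word are related by an increasing bijection of $[0,1)$, applied to every layer. This map preserves comparisons of time differences with integers, and it carries moves to moves. At each stage of the game, whether a position is winning therefore depends only on its word.

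\begin{lemma}\label{lem:game}
\begin{enumerate}
\item If there is a winning strategy, the controller wins the plain game. If there is one with positive dwell time, it wins the strict game.
\item Suppose that from every winning position where it is to move, the controller has a winning move that cuts each gap into at most $Q$ gaps. If it wins the plain game, there is a winning strategy with at most $T(2Q^2)^k$ switching times on every input. If the same holds in the strict game, the strategy can also be given dwell time $(2Q^2)^{-k}$.
\end{enumerate}
\end{lemma}

\begin{proof}
1) Let $\sigma$ be winning. For the current $s$, let $\bar s$ consist of the longest admissible initial sequence of its events, with no later events. The controller can maintain $y=\sigma(\bar s)$ on the blocks played so far. This is legal because a new event at $t$ does not change $\sigma(\bar s)$ before $t$. It wins the plain game.

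Now let $\sigma$ have dwell time $\epsilon>0$, and put $\delta:=\epsilon/(3k)$. Call a position \emph{faithful} if $y=\sigma(\bar s)$ on its blocks and its short gaps have total length at most $\delta$ times the number of events. A final faithful position satisfies [D]. Otherwise, the interval between two switching times would meet at most two layers and consist of points and short gaps. Its length would be at most $2k\delta<\epsilon$.

We show by backward induction that faithful positions are winning, at the start of a round and after its plan. Planning with $\sigma$ preserves faithfulness, and so does a pass. Consider an event. If it splits a long gap, slide it within that gap until the new short part has length at most $\delta$. This leaves the resulting word unchanged. From there, replanning with $\sigma$ reaches a faithful position. The position after the original event has the same word and is thus winning too.

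2) Feed the actual events to the game. When an event splits a long gap, label a shorter part as short. Let the controller make the assumed moves, spacing its new points equally within each gap. Equal spacing does not change the word.

The resulting value $y(t)$ depends only on events up to time $t$, so this defines a winning strategy. A round multiplies the number of gaps by at most $2Q^2$. It divides the least length of a long gap by at most $2Q^2$. All switching times have fractional part in $K$, which gives the first bound. Condition [D] gives the second.
\end{proof}

\subsection{From the Specification to Local Tests}

Stacking all layers as in \cite{ORW} would put $T$ on top of the tower. We avoid this by splitting the winning condition into tests on few layers.

\begin{lemma}\label{lem:local}
For either game, there are an integer $m\le\mathrm{poly}(N)$ and tests $L_j(g)$, indexed by layers $j$ and \emph{guesses} $g=(g_0,\dots,g_{T-1})\in(\{0,1\}^{2m})^T$, with the following properties.
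\begin{enumerate}
\item A final position is won by the controller exactly when all tests pass for some $g$ in which a designated bit of $g_0$ is true.
\item $L_j(g)$ refers only to layers $j'$ and entries $g_{j'}$ with $|j'-j|\le m$. Once the rounds containing these layers are over, its outcome does not change.
\item $L_j(g)$ is an LTL property of the word with $\mathrm{poly}(N)$ distinct subformulas.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\f{ev}$ be the disjunction of the uncontrollable propositions, and let
$\phi':=\big(\Box(\f{ev}\to\neg F_{(0,\zeta)}\f{ev})\big)\to\phi$.
Within this proof we allow punctual intervals. Each interval is a union of $O(N)$ sets of the forms $\{j\}$, $(j,j+1)$, and $(j,\infty)$, and until distributes over such unions. For $J\subseteq(0,\infty)$ we have
\begin{align*}
\alpha U_{\{0\}}\beta&\equiv\beta,&
\alpha U_{(0,1)}\beta&\equiv(\alpha U\beta)\wedge F_{(0,1)}\beta,\\
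\alpha U_{\{1\}}\beta&\equiv G_{(0,1)}\alpha\wedge F_{\{1\}}\beta,&
\alpha U_{1+J}\beta&\equiv G_{(0,1)}\alpha\wedge F_{\{1\}}(\alpha\wedge\alpha U_J\beta).
\end{align*}
With the mirrored identities, we rewrite $\phi'$ using only $U$, $F_{(0,1)}$, $F_{\{1\}}$, and their past versions. The result has $m=O(N^2)$ distinct subformulas.

The entry $g_j$ has two bits per subformula. They are meant to be its truth values at time $j$ and just before time $j+1$. Given $g$, define sets $[\alpha]_j\subseteq[0,1)$ recursively. For indices outside $\{0,\dots,T-1\}$, all sets are empty and all bits are false. Atoms are read from layer $j$, and Boolean connectives are evaluated pointwise. The other clauses are as follows.
\begin{itemize}
\item $[F_{\{1\}}\alpha]_j:=[\alpha]_{j+1}$ and $[\uF_{\{1\}}\alpha]_j:=[\alpha]_{j-1}$.
\item $f\in[F_{(0,1)}\alpha]_j$ if $[\alpha]_j$ meets $(f,1)$ or $[\alpha]_{j+1}$ meets $[0,f)$.
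\item $f\in[\uF_{(0,1)}\alpha]_j$ if $[\alpha]_j$ meets $[0,f)$ or $[\alpha]_{j-1}$ meets $(f,1)$.
\item $f\in[\alpha U\beta]_j$ if some $f'>f$ in $[\beta]_j$ has $(f,f')\subseteq[\alpha]_j$, or if $(f,1)\subseteq[\alpha]_j$ and the first bits in $g_{j+1}$ make $\beta\vee(\alpha\wedge\alpha U\beta)$ true.
\item $f\in[\alpha\uU\beta]_j$ if some $f'<f$ in $[\beta]_j$ has $(f',f)\subseteq[\alpha]_j$, or if $[0,f)\subseteq[\alpha]_j$ and the second bit of $\alpha\uU\beta$ in $g_{j-1}$ is true.
\end{itemize}
By induction, these sets are unions of cells. Each clause is an LTL formula of constant size in its arguments, since letters distinguish points from gaps. Each clause changes the layer index by at most one.

The test $L_j(g)$ says that, for every subformula $\alpha$, its two bits in $g_j$ state correctly whether the first and the last cell belong to $[\alpha]_j$. The true bits pass all tests. Conversely, if all tests pass, every $[\alpha]_j$ is the true set of offsets at which $\alpha$ holds in layer $j$. This follows by induction on $\alpha$, with an inner induction on decreasing $j$ for $U$ and on increasing $j$ for $\uU$. The designated bit is the first bit of $\phi'$. The sets depend only on the signals and $g$, so refining the grid does not affect the tests. This proves the lemma for the plain game.

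For the strict game, add to $L_j$ the condition [D] for switching times in $[j,j+2)$. These times are found by comparing neighboring cells in layers $j-1$, $j$, and $j+1$. The added condition is thus an LTL property of polynomial size. Later moves do not change its outcome: switching times lie on the grid, a long gap always retains a long part, and a short gap has only short parts.
\end{proof}

\subsection{Automata for the Winning Positions}

For $0\le i<k$, let $J_i:=\{j\ge0:j+m<i\zeta\}$. The \emph{record} after round $i$ lists, for each $j\in J_i$, the tuples $(g_{j'})_{|j'-j|\le m}$ for which $L_j$ passes. Later moves do not change it. The record after round $0$ is empty.

\begin{lemma}\label{lem:nfa}
There is $p\le\mathrm{poly}(N)$ such that the following holds for either game. For every round $i$ and record $\tau$ after round $i-1$, there are NFAs $\mathcal A_i^\tau$, $\mathcal B_i^\tau$, and $\mathcal C_i^\tau$. Among words of positions with record $\tau$, they accept exactly those that are winning at the end of round $i$, after its plan, and at its start, respectively. The first has at most $\exp_{k-i+1}(p)$ states, and the other two have at most $\exp_{k-i+2}(p)$.
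\end{lemma}

\begin{proof}
We work backwards. Let $r_i$ and $r_i'$ denote the largest numbers of states of $\mathcal A_i^\tau$ and $\mathcal B_i^\tau$ over all $\tau$.

\emph{End of the last round.} At most $\zeta+m$ tests have indices outside $J_{k-1}$. They involve $\mathrm{poly}(N)$ bits of $g$. Keep those assignments to these bits that extend to a guess with true designated bit that passes the recorded tests. This depends only on $\tau$. For each assignment kept, Fact~\ref{fact:ltl} gives an NFA for the conjunction of the remaining tests. Their union is $\mathcal A_k^\tau$, and $r_k\le2^{\mathrm{poly}(N)}$.

\emph{Replan.} A controller move replaces each point letter by a point letter. It replaces each gap letter by an alternating string that begins and ends with a gap letter. Labels are inherited, and all signal entries are copied except the entries of $y$ that the move may choose. To identify those entries, it suffices to know the layer of the event and whether its cell has been reached. An NFA can guess and verify this layer, guess the replacements, and run $\mathcal A_i^\tau$ on them. This gives an NFA $\mathcal A'$ with at most $2\zeta r_i$ states for the winning positions just after an event.

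\emph{Event.} An event replaces one letter by a string of length one or three. The possible strings depend only on that letter. For a word $c_1\cdots c_L$, let $X_h$ be the set of states that $\mathcal A'$ can reach on $c_1\cdots c_h$. Let $Y_h$ be the set of states from which it accepts $c_{h+1}\cdots c_L$. All events lead to winning positions exactly when, for every $h$, every replacement of $c_h$ labels a path from $X_{h-1}$ to $Y_h$.

The set $X_h$ is determined by $X_{h-1}$ and $c_h$, and $Y_{h-1}$ by $Y_h$ and $c_h$. Also, $X_0$ and $Y_L$ are the sets of initial and accepting states. An NFA whose states are pairs $(X,Y)$ can therefore guess both sequences, verify them, and check the path condition. Intersecting it with $\mathcal A_i^\tau$ accounts for a pass and gives $\mathcal B_i^\tau$. Hence
\begin{equation}\label{eq:step}
r_i'\le r_i\,4^{2\zeta r_i}\le2^{5\zeta r_i}.
\end{equation}

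\emph{Plan.} Guessing replacements as above turns $\mathcal B_i^\tau$ into $\mathcal C_i^\tau$, with the same set of states.

\emph{End of round $i<k$.} The set $J_i\setminus J_{i-1}$ has at most $\zeta$ elements. An extension $\tau'$ of $\tau$ thus fixes the outcomes of $2^{\mathrm{poly}(N)}$ further tests. A product of NFAs for these tests or their negations verifies $\tau'$. Intersect this product with $\mathcal C_{i+1}^{\tau'}$ and take the union over $\tau'$. This gives $\mathcal A_i^\tau$.

\emph{Sizes.} For some $P\le\mathrm{poly}(N)$, we have shown $r_k\le2^P$ and $r_i\le\exp_2(P)\,r_{i+1}'$. Choose $p\le\mathrm{poly}(N)$ with $10\zeta2^P\le2^p$ and $10\zeta\exp_2(P)\le\sqrt{\exp_2(p)}$. Downward induction with \eqref{eq:step} gives
\[
10\zeta r_i\le\exp_{k-i+1}(p),\qquad r_i'\le\sqrt{\exp_{k-i+2}(p)} .\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:upper}
There is a polynomial $q$ such that, for every instance:
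\begin{enumerate}
\item If there is a winning strategy, there is one with at most $\exp_{k+1}(q(N))$ switching times on every admissible input.
\item If there is a winning strategy with positive dwell time, there is one with dwell time $1/\exp_{k+1}(q(N))$.
\item Under Assumption~\ref{ass:V}, Problems~\ref{prob:sat} and~\ref{prob:dwell} can be decided in space $\exp_k(q(N))$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take a winning controller move and an accepting run on the resulting word, using $\mathcal B_i^\tau$ for a plan and $\mathcal A_i^\tau$ for a replan. Suppose two gap letters in the replacement of one gap are read from the same state. Delete the letters from the first of them up to, but excluding, the second. The result is still accepted and still comes from a legal move. Repeating this, we cut each gap into at most $Q:=\exp_{k+1}(p)$ gaps.

Put $E:=\exp_k(p)$, so that $E\ge\max\{k,\zeta,5\}$. Since $T\le k\zeta$,
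\[
\log_2\big(T(2Q^2)^k\big)\le\log_2(k\zeta)+k(1+2E)\le5E^2\le E^3\le\exp_k(3p).
\]
Lemma~\ref{lem:game} now gives the first two claims.

For the third, the alphabets and the set of guesses have size $2^{T\mathrm{poly}(N)}$, where $T\le kN$. If $k=1$, only the empty record occurs. If $k\ge2$, there are at most $2^{T2^{\mathrm{poly}(N)}}$ records. In both cases these quantities are at most $\exp_k(\mathrm{poly}(N))$. Hence all automata other than $\mathcal B_1$ and $\mathcal C_1$ can be constructed explicitly in space $\exp_k(\mathrm{poly}(N))$. The transitions for guessed replacements are found by graph reachability.

The controller wins exactly when $\mathcal B_1$ accepts the word of some first plan. We guess this word and its run letter by letter, storing a state with $O(\zeta r_1)$ bits. Savitch's theorem removes the nondeterminism at quadratic cost in space. By Lemma~\ref{lem:game}, the plain and strict games decide the two problems.
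\end{proof}

\section{Completeness and Complexity}\label{sec:complexity}

The rows of a perfect forest can also hold a computation. Let $\mathcal M$ be a fixed deterministic one-tape machine that runs on a finite tape, senses its ends, and idles after accepting.

\begin{lemma}\label{lem:machine}
Given an input $z$ and $n\ge1$ with $2^n>|z|$, one can construct in time polynomial in $n+|z|$ a formula with the following property. For every $k\ge1$, it is satisfiable with $\zeta=2$ and $T=2k$ exactly when $\mathcal M$ accepts $z$ on a tape of $\exp_k(n)$ cells. In that case it has a winning strategy with positive dwell time that is realized by \eqref{eq:plant}.
\end{lemma}

\begin{proof}
Let $\Gamma$ contain the tape symbols and the pairs of a state and a tape symbol. Use $\phi[n,\f{Top}]$, where $\f{Top}$ says that $w_1$ is a forest and:
\begin{enumerate}
\item $\Lo$ of the first row is the initial configuration on $z$, padded with blanks;
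\item $\Hi$ of each row arises from its $\Lo$ by the local transition rule of $\mathcal M$;
\item $\Hi$ of the last row contains the accepting state.
\end{enumerate}
The last two conditions are fixed first-order sentences. For the first, let $\kappa$ express ``header of rank $2$ in a data slot''. The operator $\alpha\mapsto(\f{data}\wedge\neg\kappa)U(\kappa\wedge\alpha)$ moves to the next such header. Nesting it $|z|+1$ times prescribes the first $|z|+1$ colors. A fixed formula then requires all later siblings to be blank. This expresses the first condition on perfect forests, whose rows have $\exp_k(n)>|z|$ children.

By $(B_1)$, a perfect forest satisfying $\f{Top}$ exists exactly when $\mathcal M$ accepts on a tape of that length. Apply Lemmas~\ref{lem:force} and~\ref{lem:honest}.
\end{proof}

\begin{theorem}\label{thm:complexity}
Let Assumption~\ref{ass:V} hold, with the predicates of Example~\ref{ex:half} allowed and time constants in unary. For each fixed $k\ge1$, Problems~\ref{prob:sat} and~\ref{prob:dwell}, restricted to $\lceil T/\zeta\rceil\le k$, are $k$-EXPSPACE-complete. Without this restriction they are TOWER-complete. Hardness holds for $\zeta=2$, one uncontrollable proposition, and predicates $x_p\ge0$.
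\end{theorem}

\begin{proof}
Membership follows from Theorem~\ref{thm:upper}. For a language decided in space $\exp_k(q(|z|))$, apply Lemma~\ref{lem:machine} with $n:=q(|z|)+|z|+1$. For a language decided in time $\exp_{q(|z|)}(1)$ with $q$ elementary, apply it with $n:=|z|+1$ and $k:=q(|z|)+1$. The two problems have the same answer on all resulting instances.
\end{proof}

Since $T$ does not appear on top of the tower, the bounds also match when the formula is fixed.

\begin{corollary}\label{cor:horizons}
For a set $S$ of positive integers, the following are equivalent.
\begin{enumerate}
\item There are $\phi$ and $\zeta$ with $S=\{k\ge1:\phi\text{ is satisfiable on }[0,k\zeta)\}$.
\item There is a constant $n$ such that membership of $k$ in $S$ is decidable in space $\exp_k(n)$.
\end{enumerate}
\end{corollary}

\begin{proof}
For fixed $\phi$ and $\zeta$, both $N$ and $V$ are fixed, so Theorem~\ref{thm:upper} gives the second statement. Conversely, consider a machine started on a blank tape of $\exp_k(n)$ cells, where $n\ge1$ is an integer. It recovers $k$ by taking logarithms of the tape length until it reaches $n$. It then decides whether $k\in S$, using a larger tape alphabet if necessary. Apply Lemma~\ref{lem:machine} with empty input.
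\end{proof}

Section~6 of \cite{LPD} names three sources of conservatism: replacing risk predicates by deterministic ones, excluding Zeno behavior, and constructing nonlinear control laws. Theorem~\ref{thm:lower} isolates the second, since its predicates are already half-spaces and its plant is an integrator. Suppose a strategy changes predicate values only at transitions that are at least $\epsilon$ apart, as in the modified transducer of \cite[Section~3.3]{LPD}. Then it cannot win for $\phi_n$ unless $\epsilon<1/\exp_{k+1}(n)$. A different treatment of Zeno behavior does not remove the cost. By Theorem~\ref{thm:complexity}, no sound and complete test has elementary complexity, even on bounded horizons.

The upper bounds concern arbitrary nonanticipative strategies without dynamics. We do not claim that the transducer game of \cite{LPD} finds these strategies. With time constants in binary, Theorem~\ref{thm:upper} gives bounds with one more exponential, which we do not claim to be tight.

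\section{Conclusion}\label{sec:conclusion}

For finitely variable signals and unary time constants, the ratio of the horizon to the inter-event time determines the cost of bounded-horizon ReRiSITL satisfiability. With $k=\lceil T/\zeta\rceil$, the worst-case number of switches and the worst-case inverse of an achievable dwell time are towers of height $k+1$. Under Assumption~\ref{ass:V}, both decision problems are $k$-EXPSPACE-complete. The lower bound uses exact event times and a controller that may switch much faster than its environment. It remains to identify useful fragments in which repeated replanning does not compound in this way.

\end{document}
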